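# Sharp thresholds for large and moderate deviations of kernel–type estimators of the mean density of Poisson–Voronoi skeletons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Camerlenghi and Villa proved large and moderate deviation principles for the kernel–type estimator of the mean density of a Boolean model, and asked whether they extend to other germ–grain models. We determine exactly when they hold for the $n$-skeleton of a Poisson–Voronoi tessellation of $\mathbb R^d$. The intensity of the nuclei is continuous and bounded away from zero and infinity, and the kernel is radial, continuous and compactly supported. If $d-n\le2$, both principles always hold. If $d-n\ge3$, put $q=\lceil (d-n)/2\rceil$. Then the large deviation principle for $N$ observations and bandwidth $r_N$ holds if and only if $Nr_N^{d-n}=o((\log N)^{q/(q-1)})$, and there is a corresponding threshold for moderate deviations. Beyond the thresholds we find the true speed. When $Nr_N^{d-n}=N^{o(1)}$ we also find the rate function, which is not convex. Its constant comes from an asymptotically sharp metric version of the upper bound theorem for polytopes. As a byproduct, the measure of the skeleton in a ball has exponential moments if and only if $d-n\le2$.

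**MSC 2020 subject classifications:** Primary 60F10, 60D05; secondary 62G20, 52B05.

**Keywords and phrases:** Large deviations, moderate deviations, mean density, germ–grain models, Poisson–Voronoi tessellation, upper bound theorem.

## 1. Introduction

Let $\Theta_n$ be a random closed set of dimension $n<d$ in $\mathbb R^d$. Its mean density is the Lebesgue density of the measure $\mathbb E[\mathscr H^n(\Theta_n\cap\cdot)]$. Given independent copies $\Theta_n^{(1)},\dots,\Theta_n^{(N)}$, it may be estimated by the kernel–type estimator of [4],
$$
\widehat\lambda_N(x)=\frac1{Nr_N^d}\sum_{i=1}^N\int_{\Theta_n^{(i)}}\kappa\Big(\frac{x-y}{r_N}\Big)\mathscr H^n(\mathrm dy).
$$
For Boolean models, Camerlenghi and Villa [5] proved a large deviation principle (LDP) with speed $Nr_N^{d-n}$, and a moderate deviation principle (MDP) at every intermediate scale. These are the analogues of the results of Louani [13] and Gao [8] for densities of random variables. In [5, Section 6] they asked whether their theorems extend to more general germ–grain models, or depend on the independence of the grains.

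Here we show that the answer depends on the codimension, already for one of the standard models of stochastic geometry. The $n$-faces of a stationary Poisson–Voronoi tessellation form a germ–grain model satisfying the regularity assumptions of [5], but the grains are dependent. In $\mathbb R^3$, both theorems of [5] turn out to hold for the facets and for the edges. For the vertices, the LDP holds exactly when $Nr_N^3=o((\log N)^2)$. With the usual bandwidth $r_N=N^{-1/7}$, the probability of a fixed error decays at speed $N^{2/7}\log N$, instead of $N^{4/7}$.

The reason is that a single observation can spoil the estimate. Making $k$ cells meet a ball of radius $r$ costs roughly $r^k$ in probability. These cells can produce of order $k^q$ faces of dimension $n$ in the ball, where $q=\lceil(d-n)/2\rceil$. To obtain a rate function we need the largest *measure* that such faces can have, with its exact constant. In codimension at least three we compute it asymptotically. It is attained by nearly parallel flat pieces in odd codimension, and by closed convex surfaces in even codimension.

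The *number* of faces is a classical subject. It is governed by McMullen's upper bound theorem [14]; see Klee [11] and Seidel [18] for Voronoi diagrams, and [9] for further neighborly constructions. We borrow the idea of classifying vertices by a generic linear functional from [14, 19], and we use Gale's description of cyclic polytopes [7].

The closest probabilistic result is that of Jahnel and Tóbiás [10], who proved that the edge length in a disk has all exponential moments for several planar tessellations, including the Poisson–Voronoi one. Our Corollary 7 decides this question for Poisson–Voronoi skeletons in all dimensions. Bonnet and Gusakova [2] obtained tail exponents of order $u^{1/j}\log u$ for Poisson $U$-statistics of order $j$, with applications to hyperplane processes. Voronoi skeletons are not $U$-statistics, and their exponent $q$ is smaller than the number of nuclei defining a face. Moderate deviations of geometric functionals of one large realization are studied in [1]. The competition between many small summands and one large summand goes back to Nagaev [15], and rate functions at the transition are given in [3].

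Section 2 fixes the notation, and Section 3 states the main theorems. Their consequences are drawn in Section 4, examples are given in Section 5, and Section 6 describes what remains open. The main proofs are in Appendix A.

## 2. Preliminaries and notations

### 2.1. Voronoi skeletons and convex geometry

Fix $d\ge2$ and $0\le n<d$, and put
$$
m=d-n,\qquad q=\lceil m/2\rceil,\qquad p=d-2q+1 .
$$
Thus $p=n$ if $m$ is odd, and $p=n+1$ if $m$ is even. The closed ball with center $x$ and radius $r$ is $B_r(x)$.

For a locally finite set $\mathcal X\subset\mathbb R^d$ of *nuclei*, the *$n$-skeleton* $\Theta_n(\mathcal X)$ is the set of points having at least $m+1$ nearest nuclei. For nonempty $S\subset\mathcal X$, let $F_S$ be the set of points for which every element of $S$ is a nearest nucleus.

We say that $\mathcal X$ is in *general position* if any $d+1$ or fewer nuclei are affinely independent and no $d+2$ lie on a sphere. In that case a nonempty $F_S$ is a convex polyhedron of dimension $d+1-|S|$, whose faces are the nonempty $F_T$ with $T\supset S$. A Poisson process with a locally integrable intensity is almost surely in general position. See [17, Section 10.2] for background.

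We write $V_j$ for the intrinsic volumes and $\Phi_n(K,\cdot)$ for the $n$-th curvature measure of a compact convex set $K$, with total mass $V_n(K)$. We need the following facts. The first three are in [16, Sections 4.2 and 4.4].

- **(G1)** For a polytope, $\Phi_n(K,\cdot)=\sum_F\gamma(F,K)\,\mathscr H^n(F\cap\cdot)$, where $F$ runs over the $n$-faces and $\gamma$ is the external angle. We use this formula also for unbounded polyhedra.
- **(G2)** The map $K\mapsto\Phi_n(K,\cdot)$ is weakly continuous in the Hausdorff metric. Each $V_j$ is continuous and monotone, and $V_j(K)=0$ exactly when $\dim K<j$.
- **(G3)** Up to a constant, $V_j(K)$ is the motion invariant measure of the set of $(d-j)$-flats meeting $K$.
- **(G4)** For $j\ge2$, an intersection of $k$ half-spaces in $\mathbb R^j$ has $O(k^{\lfloor j/2\rfloor})$ faces [14, 19].

### 2.2. Basics on large and moderate deviations

We follow the terminology of [6], and use the Gärtner–Ellis theorem [6, Theorem 2.3.6] in the following form. Suppose that $a_N\to\infty$ and $a_N^{-1}\log\mathbb E[e^{ta_NY_N}]\to L(t)$ for all $t\in\mathbb R$, with $L$ finite and differentiable. Then $Y_N$ satisfies the LDP with speed $a_N$ and good rate function $L^*(y)=\sup_t\{ty-L(t)\}$.

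The letters $c,C$ denote positive constants which may change from line to line. The symbol $\asymp$ means that the ratio of the two sides eventually stays between two such constants.

### 2.3. Notations and assumptions

**Assumptions.**

- $\eta$ is a Poisson process on $\mathbb R^d$ with continuous intensity $h$, where $0<h_-\le h\le h_+<\infty$, and $\Theta_n=\Theta_n(\eta)$.
- $\kappa$ is a continuous, radially symmetric probability density supported in $B_1(0)$.
- $r_N\to0$ and $v_N:=Nr_N^m\to\infty$.

The radius of the support is only a normalization. The mean density of $\Theta_n$ has a positive continuous version (Lemma 10). We fix $x\in\mathbb R^d$ and denote its value at $x$ by $\lambda$. Put
$$
X_r=r^{-n}\int_{\Theta_n}\kappa\Big(\frac{x-y}r\Big)\mathscr H^n(\mathrm dy),
$$
so that $\widehat\lambda_N(x)=v_N^{-1}\sum_{i=1}^NX^{(i)}_{r_N}$, with independent copies $X^{(i)}_{r_N}$ of $X_{r_N}$.

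For $z\in\mathbb R^m$ let $g(z)=\int_{\mathbb R^n}\kappa(z,w)\,\mathrm dw$, with $g=\kappa$ if $n=0$. Define
$$
J(t)=\lambda\int_{\mathbb R^m}(e^{tg(z)}-1)\,\mathrm dz,\qquad \Lambda(t)=J(t)-\lambda t,\qquad C_{Var}=\lambda\int_{\mathbb R^m}g(z)^2\,\mathrm dz .
$$
Integrating along the tangent space in [5, (8) and (10)] shows that, for a Boolean model with mean density $\lambda$ at $x$, the two rate functions are $J^*(y)$ and $y^2/(2C_{Var})$.

We treat both principles together by considering
$$
Y_N=\frac{v_N}{b_N}\big(\widehat\lambda_N(x)-\mathbb E[\widehat\lambda_N(x)]\big)
$$
in either of the following cases.

- **(L)** $b_N=v_N$, and $L=\Lambda$.
- **(M)** $b_N/\sqrt{v_N}\to\infty$, $b_N/v_N\to0$, and $L(t)=C_{Var}t^2/2$.

Set
$$
a_N=\frac{b_N^2}{v_N},\qquad a_N'=b_N^{1/q}\log N,\qquad \theta_N=\frac{a_N'}{a_N}.
$$
For Boolean models, [5, Theorems 2 and 3] give the LDP for $Y_N$ with speed $a_N$ and rate function $L^*$. In case (L) the centering only shifts the rate function, since $\mathbb E[\widehat\lambda_N(x)]\to\lambda$.

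Finally, let $\operatorname{skel}_nP$ be the union of the $n$-faces of a convex polytope $P$, and define
$$
G=\sup\Big\{\int_{\operatorname{skel}_nP}\kappa\,\mathrm d\mathscr H^n:\ P\subset\mathbb R^d\text{ a convex polytope of dimension }p\Big\}\in(0,\infty).
$$
For odd $m$ we have $\operatorname{skel}_nP=P$, so $G=\|g\|_\infty$. For even $m$, the set $\operatorname{skel}_nP$ is the relative boundary of $P$.

## 3. Large and moderate deviations for the kernel–type estimator

The Assumptions are in force from now on.

**Theorem 1 (Threshold).** *In both cases (L) and (M), the sequence $Y_N$ satisfies the LDP with speed $a_N$ and rate function $L^*$ if and only if $\theta_N\to\infty$. This is always true when $m\le2$. When $m\ge3$, it means that*
$$
v_N=o\big((\log N)^{q/(q-1)}\big)\ \text{ in case (L)},\qquad b_N=o\big((v_N\log N)^{q/(2q-1)}\big)\ \text{ in case (M)}.
$$
*If instead $\theta_N$ is bounded, then for every $y>0$*
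$$
-\log\mathbb P(Y_N\ge y)\asymp-\log\mathbb P(|Y_N|\ge y)\asymp a_N'. \tag{1}
$$

**Theorem 2 (LDP at and beyond the threshold).** *Let $m\ge3$. In either case (L) or (M), suppose that $\theta_N\to\theta\in[0,\infty)$ and $\log v_N=o(\log N)$. Put $\beta_*=m^{-1}(q!/G)^{1/q}$. Then $Y_N$ satisfies the LDP with speed $a_N'$ and good rate function*
$$
I_\theta(y)=\inf_{z\ge0}\big\{\theta^{-1}L^*(y-z)+\beta_*z^{1/q}\big\}\qquad\text{if }\theta>0 .
$$
*If $\theta=0$, the rate function is $I_0(y)=\beta_*y^{1/q}$ for $y\ge0$ and $I_0(y)=\infty$ for $y<0$.*

In case (L) with $\theta>0$, the condition $\log v_N=o(\log N)$ is automatic. The function $I_\theta$ vanishes only at $0$ and grows sublinearly at $+\infty$, so it is not convex.

These theorems rest on a deterministic result, and on a tail estimate which is uniform in the bandwidth. Let $M_k$ be the supremum of $\int_{\Theta_n(\mathcal X)}\kappa\,\mathrm d\mathscr H^n$ over all sets $\mathcal X$ of at most $k$ nuclei in general position.

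**Theorem 3 (Metric upper bound theorem).** *Every set $\mathcal X$ of $k$ nuclei in general position satisfies $\mathscr H^n(\Theta_n(\mathcal X)\cap B_1(0))\le Ck^q$, with $C$ depending only on $d$. If $m\ge3$, then*
$$
\lim_{k\to\infty}\frac{M_k}{k^q}=\frac{G}{q!}.
$$

**Theorem 4 (One observation).** *There are $c_0,u_0>0$ such that*
$$
\mathbb P(X_r>u)\le\exp\{-c_0u^{1/q}\log(u/r)\}\qquad(0<r\le1,\ u\ge u_0). \tag{2}
$$
*If $m\ge3$, then for every $\varepsilon\in(0,1)$ there are $r_\varepsilon,u_\varepsilon>0$ such that, for $r\le r_\varepsilon$ and $u\ge u_\varepsilon$,*
$$
(1-\varepsilon)\Big(\log\frac1r+\frac{\log u}{dq}\Big)\le\frac{-\log\mathbb P(X_r>u)}{(q!\,u/G)^{1/q}}\le(1+\varepsilon)\Big(\log\frac1r+8d\log u\Big). \tag{3}
$$

## 4. Statistical properties and exponential moments

We first consider polynomial bandwidths. They include the order $N^{-1/(4+m)}$ selected in [4, 5].

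**Corollary 5 (Convergence rate).** *Let $r_N\asymp N^{-\alpha}$ with $0<\alpha<1/m$. For every $\delta>0$,*
$$
-\log\mathbb P\big(|\widehat\lambda_N(x)-\lambda|\ge\delta\big)\asymp\begin{cases}v_N,&m\le2,\\ v_N^{1/q}\log N,&m\ge3.\end{cases}
$$
*If $m\ge3$, then $\widehat\lambda_N(x)$ satisfies no LDP with speed $v_N$ and a good rate function.*

*Proof.* For $m\le2$, apply Theorem 1. The good rate function $J^*$ vanishes only at $\lambda$ and is finite on $[\lambda,\infty)$, which gives the claim. For $m\ge3$ we have $\theta_N\to0$, so (1) applies. It also gives $v_N^{-1}\log\mathbb P(\widehat\lambda_N(x)\ge y)\to0$ for every $y$. This is incompatible with a rate function having compact level sets. □

Thus the error bound of [5, Proposition 4] fails for these bandwidths when $m\ge3$. It can be restored by changing the estimator.

**Proposition 6 (Truncation).** *For every $m$, the estimator $v_N^{-1}\sum_{i=1}^N\min\{X_{r_N}^{(i)},\|g\|_\infty\}$ satisfies the LDP with speed $v_N$ and rate function $J^*$.*

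*Proof.* Apply Lemma 10 to $\psi(u)=(e^{t\min\{u,\|g\|_\infty\}}-1)/u$, with $\psi(0)=t$. It gives $r^{-m}\log\mathbb E[e^{t\min\{X_r,\|g\|_\infty\}}]\to J(t)$, and the Gärtner–Ellis theorem applies. □

**Corollary 7 (Exponential moments).** *Let $H=\mathscr H^n(\Theta_n\cap B_1(x))$. If $m\le2$, then $\mathbb E[e^{tH}]<\infty$ for all $t>0$. If $m\ge3$, then $-\log\mathbb P(H>u)\asymp u^{1/q}\log u$ as $u\to\infty$, so $\mathbb E[e^{tH}]=\infty$ for all $t>0$.*

*Proof.* Apply the first part of Theorem 3 to the nuclei whose cells meet $B_1(x)$. With Lemma 9, this gives $\mathbb P(H>u)\le\exp\{-cu^{1/q}\log u\}$ for large $u$. For the reverse bound when $m\ge3$, fix a small $r$ in (3) and use $X_r\le r^{-n}\|\kappa\|_\infty H$. □

## 5. Examples

### 5.1. Stationary skeletons as germ–grain models

Let $h$ be constant. The $n$-faces are almost surely polytopes. Take their centroids as germs and the centered faces $Z$ as grains. By Lemma 9, the expected number of faces meeting a ball is finite. By stationarity, the intensity measure is therefore $f\,\mathrm dy\,Q(\mathrm dZ)$ with $f$ constant, and $\int\mathscr H^d(Z+B_2(0))\,Q(\mathrm dZ)<\infty$.

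Put $\Xi=(Z+B_1(0))\cap\operatorname{aff}Z$. Then $\mathscr H^n(\Xi)\le C\mathscr H^d(Z+B_2(0))$, so $\mathscr H^n(\Xi)$ is $Q$-integrable. For $y\in Z$ and $r<1$, the set $\Xi\cap B_r(y)$ is an $n$-dimensional ball of radius $r$. Hence the assumptions $(\overline{A1})$ and (A2) of [5] hold. By Theorem 1, these assumptions do not suffice for either principle once the Poisson property of the germ–grain process is dropped.

### 5.2. Planar and spatial tessellations

Both principles hold without restriction for vertices and edges in $\mathbb R^2$, and for edges and facets in $\mathbb R^3$.

For vertices in $\mathbb R^3$ we have $q=2$ and $G=\|\kappa\|_\infty$. The MDP holds exactly when $b_N=o((Nr_N^3\log N)^{2/3})$. At the critical bandwidth $Nr_N^3=(\log N)^2$, the estimator $\widehat\lambda_N(x)$ satisfies the LDP with speed $(\log N)^2$ and rate function
$$
y\longmapsto\inf_{z\ge0}\Big\{J^*(y-z)+\frac13\sqrt{\frac{2z}{\|\kappa\|_\infty}}\Big\}.
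$$

### 5.3. Edges in dimensions four and five

Let $n=1$. For $d=4$, the constant $G$ is the largest integral of $\kappa$ along a line. For $d=5$, it is the supremum of its integrals along closed planar convex curves.

Apply Theorem 3 to a multiple of a kernel lying between the indicators of $B_{1-\delta}(0)$ and $B_1(0)$. Rescaling and letting $\delta\to0$ gives the supremum of the total edge length in the unit ball, over Voronoi diagrams of $k$ nuclei in general position. It is asymptotic to $k^2$ in $\mathbb R^4$ and to $\pi k^2$ in $\mathbb R^5$.

## 6. Discussion and concluding remarks

For Poisson–Voronoi skeletons, Theorem 1 gives the exact range of validity of both theorems of [5]. Dependence between the grains does not change the rate functions inside that range. The obstruction is that, from codimension three on, the local measure of the skeleton can grow faster than linearly in the number of nuclei involved.

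For polynomial bandwidths beyond the threshold, we have determined the speed but not the rate function. In that regime $\log u$ and $\log(1/r)$ are comparable in (3), and our two coefficients of $\log u$ differ. Closing this gap would require the exact logarithmic probability that $k$ nuclei produce of order $k^q$ faces.

## Appendix A: Proofs of the main theorems

### A.1. Proof of Theorem 3

We begin with the construction. It must tolerate perturbations of polynomial size in $k$, since it will also provide the lower bound on probabilities.

**Lemma 8.** *Let $m\ge3$ and $\varepsilon\in(0,1)$. There are an integer $l\ge0$ and constants $c,r_\varepsilon,k_\varepsilon>0$ with the following property. For $r\le r_\varepsilon$ and $k\ge k_\varepsilon$, there are a point $o$ and $k+l$ disjoint open subsets of $B_3(o)$, each of volume at least $crk^{-8qd}$, such that*
$$
r^{-n}\int_{\Theta_n(\mathcal X)}\kappa\Big(\frac{x-y}r\Big)\mathscr H^n(\mathrm dy)\ge(1-\varepsilon)\frac{Gk^q}{q!}
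$$
*whenever $\mathcal X$ has exactly one point in each of these sets and no other point in $B_3(o)$.*

*Proof.* Choose a polytope for which the integral defining $G$ exceeds $(1-\varepsilon/3)G$. In suitable orthonormal coordinates on $\mathbb R^d=\mathbb R^{2q-1}\times\mathbb R^p$, it has the form $y_0+(\{0\}\times P)$. Put $o=x+ry_0$ and $\widetilde\kappa=\kappa(y_0+\cdot)$. Fix a ball $B'\subset\mathbb R^p$ containing $P$ in its interior. Constants below may depend on these choices, but not on $k$ or $r$.

*Step 1: a cyclic configuration on a sphere.* For $t\in[1,2]$ define
$$
\Delta(t)=\sum_{j=0}^{2q-2}t^{2j},\qquad e(t)=\frac{(2t,2t^2,\dots,2t^{2q-2},\,2-\Delta(t))}{\Delta(t)},\qquad s(t)=-\frac{t^{2q-1}}{\Delta(t)}.
$$
Then $e(t)$ is a unit vector of $\mathbb R^{2q-1}$. Since $q\ge2$, we have $4q-4\ge2q$. Hence the divided differences of $\Delta$ of orders $2q-1$ and $2q$, with nodes in $[1,2]$, lie between two positive constants. Those of lower order are bounded.

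For $1\le i\le k$ put $t_i=1+i/k$ and $\ell_i(\zeta)=\langle e(t_i),\zeta\rangle-s(t_i)$. For $(\omega,\zeta)\in\mathbb R\times\mathbb R^{2q-1}$,
$$
\Delta(t)\big(\omega-\langle e(t),\zeta\rangle\big)=\alpha\Delta(t)-Q(t), \tag{4}
$$
where $\alpha=\omega+\zeta_{2q-1}$ and $Q(t)=2\zeta_{2q-1}+2\sum_{j=1}^{2q-2}\zeta_jt^j$. The map $(\omega,\zeta)\mapsto(\alpha,Q)$ is a linear isomorphism onto the pairs with $\deg Q\le2q-2$.

Let $\mathcal I$ be the family of subsets of $\{1,\dots,k\}$ which are unions of $q$ disjoint pairs $\{i,i+1\}$. It has $\binom{k-q}q$ members. For $I\in\mathcal I$, let $\Delta_I$ be the polynomial of degree $2q-1$ interpolating $\Delta$ at the nodes $t_I=(t_i)_{i\in I}$. Its leading coefficient is the divided difference $\Delta[t_I]$, and all its coefficients are bounded, by Newton's formula.

Choose $(\omega_I,\zeta_I)$ so that $\alpha=1/\Delta[t_I]$ and $Q(t)+t^{2q-1}=\Delta_I(t)/\Delta[t_I]$. These vectors are uniformly bounded. The interpolation error formula gives
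$$
\omega_I-\ell_j(\zeta_I)=\frac{\Delta[t_I,t_j]}{\Delta[t_I]\,\Delta(t_j)}\prod_{i\in I}(t_j-t_i)\quad\begin{cases}=0,&j\in I,\\ \ge ck^{-2q},&j\notin I.\end{cases} \tag{5}
$$
Indeed, for $j\notin I$ each pair $\{i,i+1\}$ contributes a factor of at least $k^{-2}$.

The linear map $(\omega,\zeta)\mapsto(\omega-\langle e(t_i),\zeta\rangle)_{i\in I}$ has an inverse of norm $O(k^{2q-1})$. To see this, suppose its values are bounded by $1$. The nodes are $1/k$-separated, so all divided differences of (4) on $t_I$ are $O(k^{2q-1})$. The one of order $2q-1$ equals $\alpha\Delta[t_I]$, which bounds $\alpha$. Newton's formula then bounds $Q$.

*Step 2: placing the nuclei.* Consider a nucleus $o+\sqrt{1+2rs}\,e$, with $|e|=1$. Its squared distance from $o+ry$ is $1+r^2|y|^2-2rf(y)$, where
$$
f(y)=\sqrt{1+2rs}\,\langle e,y\rangle-s .
$$
Thus the nearest nuclei are those with the largest $f(y)$. Put $\tau=k^{-4q}$ and
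$$
R(e_0,s_0)=\big\{o+\sqrt{1+2rs}\,e:\ |e|=1,\ |e-e_0|<\tau^2,\ |s-s_0|<\tau^2\big\}.
$$
For a unit vector $e_0$, bounded $s_0$ and small $r$, this open set lies in $B_{3/2}(o)$ and has volume at least $cr\tau^{2d}=crk^{-8qd}$.

Our first $k$ sets are $R((e(t_i),0),\tau s(t_i))$. They are disjoint for large $k$, since the last coordinate of $e(t)$ has derivative bounded away from zero. Choose one nucleus in each, with affine functions $f_1,\dots,f_k$. Then
$$
\tau^{-1}f_i(\tau\zeta,w)=\ell_i(\zeta)+\text{an affine function of $(\zeta,w)$ with coefficients }O(\tau).
$$

For $I\in\mathcal I$, consider the equations $\tau^{-1}f_i(\tau\zeta,w)=\omega$, $i\in I$. By the inverse bound in Step 1, for large $k$ they have a unique solution $(\omega,\zeta)$, which is affine in $w$. For $w\in B'$, its distance from $(\omega_I,\zeta_I)$ is $O(\tau k^{2q-1})=O(k^{-2q-1})$. The strict inequalities in (5) therefore persist.

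We have obtained affine maps $z_I=\tau\zeta$ and $\varphi_I=\tau\omega$, both $O(\tau)$ on $B'$, such that for $w\in B'$
$$
f_j(z_I(w),w)=\varphi_I(w)\quad(j\in I),\qquad f_j(z_I(w),w)<\varphi_I(w)\quad(j\notin I). \tag{6}
$$
In particular, the graphs of the maps $z_I$ over $B'$ are pairwise disjoint. For small $r$, their images under $y\mapsto o+ry$ lie in $B_{1/2}(o)$. No nucleus outside $B_3(o)$ can be nearest to a point of that ball.

*Step 3: the two parities.* If $m$ is odd, take $l=0$ and $P_I=P$. Since $|I|=m+1$, the graph of $z_I$ over $P$ lies in $(\Theta_n(\mathcal X)-o)/r$.

If $m$ is even, write $P=\{w:\langle\nu_j,w\rangle\le\sigma_j,\ 1\le j\le l\}$ with distinct unit normals $\nu_j$. Add the $l$ sets $R((0,\nu_j),\sigma_j)$. For large $k$, all $k+l$ sets are disjoint. Let $f'_j$ be the affine function of the nucleus in the $j$-th new set. The coefficients of
$$
w\longmapsto f_j'(z_I(w),w)-\varphi_I(w)
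$$
differ from those of $\langle\nu_j,w\rangle-\sigma_j$ by $O(r+\tau)$. Let $P_I$ be the set where all these $l$ functions are nonpositive. Since $P$ is bounded and has interior points, $P_I\to P$ in the Hausdorff metric as $r+\tau\to0$, uniformly in $I$ and in the nuclei. In particular, $P_I\subset B'$ eventually. On the graph over $\partial P_I$, the nuclei of $I$ and at least one new nucleus are nearest. Since $2q+1=m+1$, this part of the graph lies in $(\Theta_n(\mathcal X)-o)/r$.

In both cases, orthogonal projection does not increase $\mathscr H^n$. So the graph over $\operatorname{skel}_nP_I$ contributes at least
$$
\int_{\operatorname{skel}_nP_I}\widetilde\kappa(z_I(w),w)\,\mathscr H^n(\mathrm dw).
$$
By (G1), (G2) and the uniform continuity of $\kappa$, this exceeds $(1-\varepsilon/2)G$ when $r+\tau$ is small. Summing over the $\binom{k-q}q\sim k^q/q!$ disjoint graphs proves the lemma. □

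*Proof of Theorem 3.* Choose the nuclei of Lemma 8 in general position and rescale. This gives $\liminf M_k/k^q\ge G/q!$ for $m\ge3$.

For the upper bounds, let $\mathcal X$ consist of $k$ nuclei in general position. Consider an $n$-face $F_T$, so that $|T|=m+1$, and let $\pi$ be its direction space. For $i\in T$, let $e_i\in\pi^\perp$ be the outer unit normal of the facet of the simplex $\operatorname{conv}T$ opposite to $i$.

Move slightly from a relative interior point of $F_T$ in a direction $y$. The nearest nuclei are then the maximizers of $\langle y,\cdot\rangle$ on $T$. Hence, for $\emptyset\ne S\subset T$, the tangent cone of $F_S$ at that point is $\pi+\operatorname{pos}\{e_i:i\in T\setminus S\}$.

Let $\Gamma$ be a standard Gaussian vector in $\pi^\perp$, and put $D=\{i\in T:\langle\Gamma,e_i\rangle>0\}$. The external angle is the Gaussian measure of the polar cone, so
$$
\gamma(F_T,F_S)=\mathbb P(D\subset S)\ge\mathbb P(D=S).
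$$
The $e_i$ satisfy a linear relation with positive coefficients, so $1\le|D|\le m$ almost surely. Replacing $\Gamma$ by $-\Gamma$ shows that $|D|$ and $m+1-|D|$ have the same law. Put $\chi=1$ for odd $m$ and $\chi=2$ for even $m$. Then
$$
1=\chi\,\mathbb P(|D|=q)+2\,\mathbb P(1\le|D|<q).
$$
Multiply by $\mathscr H^n(F_T\cap\cdot)$ and sum over $T$. By (G1), we obtain the inequality of measures
$$
\mathscr H^n(\Theta_n(\mathcal X)\cap\cdot)\le\chi\sum_{|S|=q}\Phi_n(F_S,\cdot)+2\sum_{1\le|S|<q}\Phi_n(F_S,\cdot). \tag{7}
$$
Let $W=[-2,2]^d$. On $B_1(0)$ we may replace $F_S$ by $F_S\cap W$, and each of the resulting measures has mass at most $V_n(W)$. This proves the bound $Ck^q$, and shows that the last sum in (7) contributes $O(k^{q-1})$.

Now let $m\ge3$. We show that most of the sets $F_S\cap W$ with $|S|=q$ are nearly of dimension at most $p$, in the sense that
$$
\sum_{|S|=q}V_{p+1}(F_S\cap W)\le Ck^{q-1}. \tag{8}
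$$
Let $E$ be a flat of dimension $d-p-1=2q-2$. Every nonempty $F_S\cap E$ is the projection of a face of the epigraph of
$$
E\ni y\longmapsto\max_{\xi\in\mathcal X}\big(\langle\xi,y\rangle-|\xi|^2/2\big).
$$
This epigraph is an intersection of $k$ half-spaces in dimension $2q-1$, so by (G4) it has $O(k^{q-1})$ faces. By general position, each face arises from at most $\binom{d+1}q$ sets $S$ of size $q$. Thus $E$ meets $O(k^{q-1})$ of the sets in (8). Integrating over the flats meeting $W$ and using (G3) proves (8).

For compact convex $K\subset W$, put $A(K)=\chi\int\kappa\,\mathrm d\Phi_n(K,\cdot)$, with $A(\emptyset)=0$. If $K$ is a $p$-dimensional polytope, then $A(K)=\int_{\operatorname{skel}_nK}\kappa\,\mathrm d\mathscr H^n\le G$. By approximation and (G2), $A(K)\le G$ whenever $V_{p+1}(K)=0$.

The nonempty compact convex subsets of $W$ form a compact space on which $A$ and $V_{p+1}$ are continuous. Therefore, for each $\varepsilon>0$, there is $C_\varepsilon$ such that
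$$
A(K)\le G+\varepsilon+C_\varepsilon V_{p+1}(K).
$$
Together with (7) and (8), this gives $M_k\le(G+\varepsilon)\binom kq+C'_\varepsilon k^{q-1}$. The theorem follows. □

### A.2. Proof of Theorem 4

Let $K_r$ be the number of cells meeting $B_r(x)$. We bound it by conditioning on the nearest nucleus, in the spirit of [10].

**Lemma 9.** *For $0<r\le1$ and integers $k\ge1$, we have $\mathbb P(K_r>k)\le(Crk^{-1/d})^k$.*

*Proof.* Let $\rho$ be the distance from $x$ to its nearest nucleus. By the triangle inequality, a nucleus whose cell meets $B_r(x)$ lies in $B_{\rho+2r}(x)$. Given the nearest nucleus, the others form a Poisson process outside $B_\rho(x)$. So $K_r-1$ is at most a conditionally Poisson variable with mean at most $Cr(1+\rho)^{d-1}$. Hence
$$
\mathbb P(K_r>k)\le\frac{(Cr)^k}{k!}\,\mathbb E\big[(1+\rho)^{k(d-1)}\big].
$$
Since $\mathbb P(\rho>t)\le e^{-ct^d}$, the expectation is at most $(Ck^{(d-1)/d})^k$. Now use $k!\ge(k/e)^k$. □

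*Proof of Theorem 4.* Deleting the nuclei whose cells miss $B_r(x)$ does not change the skeleton in that ball. After rescaling, $X_r\le M_{K_r}$. By Theorem 3, the event $X_r>u$ forces $K_r\ge cu^{1/q}$. If $m\ge3$, it forces $K_r\ge(1-o(1))(q!\,u/G)^{1/q}$ as $u\to\infty$. Lemma 9 now gives (2) and the first inequality in (3).

For the second inequality, apply Lemma 8 with a small $\varepsilon'$. Let $k$ be the least integer with $(1-\varepsilon')Gk^q/q!>u$. The process $\eta$ has the configuration described there with probability at least
$$
e^{-h_+\mathscr H^d(B_3(0))}\,(h_-crk^{-8qd})^{k+l},
$$
and then $X_r>u$. Since $q\log k=\log u+O(1)$, the claim follows for small $\varepsilon'$ and large $u$. □

### A.3. Proof of Theorem 1

The first lemma identifies the contribution of an observation in which a single face crosses the small ball.

**Lemma 10.** *The mean density of $\Theta_n$ has a positive continuous version. For every bounded continuous $\psi:[0,\infty)\to\mathbb R$,*
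$$
\lim_{r\to0}r^{-m}\,\mathbb E[X_r\psi(X_r)]=\lambda\int_{\mathbb R^m}g(z)\psi(g(z))\,\mathrm dz .
$$
*In particular, $\mathbb E[\widehat\lambda_N(x)]\to\lambda$.*

*Proof.* For affinely independent $x_0,\dots,x_m$, let $E(x_0,\dots,x_m)$ be the $n$-flat of points equidistant from them. Consider the measure
$$
\frac1{(m+1)!}\,\mathscr H^n\big(E(x_0,\dots,x_m)\cap\mathrm dy\big)\,\mathrm dx_0\cdots\mathrm dx_m .
$$
In the variables $y$ and $\xi=(x_i-y)_{i=0}^m$, it is invariant under translations of $y$. Let $\mu$ be the $\xi$-marginal of its restriction to $\{y\in[0,1]^d\}$.

Almost every point of the skeleton, with respect to $\mathscr H^n$, has exactly $m+1$ nearest nuclei. So the multivariate Mecke equation [12, Theorem 4.4] shows that
$$
\int e^{-h_-\mathscr H^d(B_{|\xi_0|}(0))}\,\mu(\mathrm d\xi) \tag{9}
$$
is the expected measure of the skeleton in $[0,1]^d$ for the constant intensity $h_-$. This is positive, and it is finite by Theorem 3 and Lemma 9. Hence $\mu$ is $\sigma$-finite, and the measure above equals $\mathrm dy\,\mu(\mathrm d\xi)$.

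For measurable $\Psi\ge0$, the Mecke equation for $\eta$ now reads
$$
\mathbb E\int_{\Theta_n}\Psi(y,\eta)\,\mathscr H^n(\mathrm dy)=\iint\prod_{i=0}^mh(y+\xi_i)\;\mathbb E\big[\Psi(y,\eta\cup(y+\xi));\ \eta\cap B_{|\xi_0|}(y)=\emptyset\big]\,\mu(\mathrm d\xi)\,\mathrm dy .
$$
Thus the mean density at $y$ is
$$
\int\prod_{i=0}^mh(y+\xi_i)\;\mathbb P\big(\eta\cap B_{|\xi_0|}(y)=\emptyset\big)\,\mu(\mathrm d\xi).
$$
It is positive, and it is continuous by dominated convergence and (9).

We may assume $\psi\ge0$. Take $\Psi=r^{-d}\kappa((x-y)/r)\psi(X_r)$, so that the left side is $r^{-m}\mathbb E[X_r\psi(X_r)]$, and substitute $y=x-rw$. Fix $w$ and $\xi$. Almost surely, for small $r$, the ball $B_{|\xi_0|}(y)$ is free of points of $\eta$ exactly when $B_{|\xi_0|}(x)$ is.

In that case, for small $r$, only the added nuclei $y+\xi_i$ can be nearest to points of $B_r(x)$. The skeleton there coincides with the flat $y+\pi$, where $\pi=E(\xi)$ is a linear subspace. Hence $X_r=\int_\pi\kappa(w-w')\,\mathscr H^n(\mathrm dw')$. By radial symmetry,
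$$
\int_{\mathbb R^d}\kappa(w)\,\psi\Big(\int_\pi\kappa(w-w')\,\mathscr H^n(\mathrm dw')\Big)\mathrm dw=\int_{\mathbb R^m}g\,\psi(g)\,\mathrm dz
$$
for every $\pi$. Dominated convergence, again justified by (9), completes the proof. □

From now on we drop the index $N$ from $r,v,b,a,a'$, and write $X=X_r$. For large $N$ we have $\sqrt v\le b\le v$ and $N=vr^{-m}$, so
$$
N^{1/(2m)}\le b/r\le N. \tag{10}
$$
Split $Y_N=U_N+W_N$, where
$$
U_N=\frac1b\sum_{i=1}^N\big(X^{(i)}\mathbb 1\{X^{(i)}\le\sqrt b\}-\mathbb E[X]\big),\qquad W_N=\frac1b\sum_{i=1}^NX^{(i)}\mathbb 1\{X^{(i)}>\sqrt b\}.
$$

**Lemma 11.** *We have $\mathbb E[X^2]=O(r^m)$. Moreover, there is $\beta>0$ such that, for every bounded real sequence $s=s_N=O(a'/b)$, each of*
$$
\mathbb E[e^{sbU_N};W_N=0]\ \le\ \mathbb E[e^{sbU_N}]\ \le\ \mathbb E\big[e^{sbU_N+\beta a'W_N^{1/q}}\big] \tag{11}
$$
*has logarithm $v\Lambda(s)+o(1+vs^2)$. The same holds if one observation is omitted from the sums. If $m\ge3$ and $\log v=o(\log N)$, then every $\beta\in(0,\beta_*)$ may be used.*

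*Proof.* Fix an integer $u_1>\max\{u_0,e^2,\|g\|_\infty\}$ with $c_0u_1^{1/q}\ge2(m+4)$. We consider three ranges of $X$.

*Bounded values.* By Lemma 10, the measures $r^{-m}u\,\mathbb P(X\in\mathrm du)$ converge weakly to a measure supported in $[0,\|g\|_\infty]$. The function $(e^{su}-1-su)/(s^2u)$ extends continuously to $\mathbb R\times[0,\infty)$. Hence, uniformly for bounded $s$,
$$
\mathbb E[e^{sX}-1-sX;\ X\le u_1]=r^m\big(\Lambda(s)+o(s^2)\big). \tag{12}
$$

*Intermediate values.* We claim that, for large $N$,
$$
|s|\le\tfrac12c_0\,j^{1/q-1}\log(j/r)\qquad(u_1\le j\le\sqrt b).
$$
For $q=1$, this holds because $r\to0$. For $q\ge2$, the right side decreases in $j\ge e^2$. By (10), it is therefore at least $cb^{(1/q-1)/2}\log N$. This is of larger order than $a'/b=b^{1/q-1}\log N$, which proves the claim.

Splitting according to $j<X\le j+1$ and using (2), we get
$$
\mathbb E[X^2e^{|s|X};\ u_1<X\le\sqrt b]\le C\sum_{j\ge u_1}(j+1)^2(r/j)^{m+4}=o(r^m).
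$$
Thus (12) remains true with $\sqrt b$ in place of $u_1$. The same sum bounds $\mathbb E[X^2;X>u_1]$. Since $\mathbb E[X]=O(r^m)$, it follows that $\mathbb E[X^2]=O(r^m)$.

*Large values.* By (2) and (10), there is $\beta_0>0$ such that, for large $N$,
$$
\mathbb P(X>u)\le\exp\{-\beta_0u^{1/q}\log N\}\qquad(u\ge\sqrt b).
$$
If $m\ge3$ and $\log v=o(\log N)$, then $\log(1/r)\sim m^{-1}\log N$, and (3) allows any $\beta_0<\beta_*$. For $0<\beta<\beta_0$, integration of the tail gives
$$
\mathbb E\big[e^{\beta X^{1/q}\log N};\ X>\sqrt b\big]\le CN^{-(\beta_0-\beta)b^{1/(2q)}}=o(1/N). \tag{13}
$$
In particular, $\mathbb E[1+X;X>\sqrt b]=o(1/N)$.

Combining the three ranges,
$$
\mathbb E[e^{sX};X\le\sqrt b]=1+s\mathbb E[X]+r^m\big(\Lambda(s)+o(s^2)\big)+o(1/N). \tag{14}
$$
Take logarithms, multiply by $N$, and subtract $sN\mathbb E[X]$. The quadratic error from the logarithm is $O(Ns^2r^{2m})+o(1)=o(1+vs^2)$. This proves the assertion for the first quantity in (11).

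For the last quantity, subadditivity of $u^{1/q}$ gives
$$
a'W_N^{1/q}\le\sum_{i=1}^N(X^{(i)})^{1/q}\,\mathbb 1\{X^{(i)}>\sqrt b\}\log N .
$$
By (13), this adds only $o(1/N)$ to each factor (14). Finally, replacing $N$ factors by $N-1$ changes the logarithm by $o(1+vs^2)$. □

*Proof of Theorem 1.* If $q=1$, then $\theta_N=v\log N/b\ge\log N\to\infty$. For $q\ge2$, the explicit conditions are rearrangements of $\theta_N\to\infty$.

*Sufficiency.* Suppose $\theta_N\to\infty$. Lemma 11 applies to $s=ta/b=tb/v$, and gives $a^{-1}\log\mathbb E[e^{taU_N}]\to L(t)$. So $U_N$ satisfies the required LDP. With $s=0$, the lemma and Markov's inequality give
$$
\mathbb P(W_N\ge\varepsilon)\le2e^{-\beta\varepsilon^{1/q}a'} \tag{15}
$$
for large $N$. Since $a'/a\to\infty$, the sequences $Y_N$ and $U_N$ are exponentially equivalent at speed $a$. They therefore satisfy the same LDP [6, Theorem 4.2.13].

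*Necessity.* Suppose that $\theta_N\le\bar\theta<\infty$ along a subsequence. Then $m\ge3$. Fix $y>0$. Since $N\mathbb E[X^2]=O(v)=o(b^2)$, Chebyshev's inequality shows that $\sum_{i<N}(X^{(i)}-\mathbb E[X])\ge-b$ with probability at least $1/2$ for large $N$. Also $\mathbb E[X]\le b$. By independence, (3) and (10), for large $N$
$$
\mathbb P(Y_N\ge y)\ge\tfrac12\,\mathbb P\big(X>(y+2)b\big)\ge\exp\{-C(y+2)^{1/q}a'\}, \tag{16}
$$
where $C$ does not depend on $y$.

On the other hand, $L^*(z)\ge z-L(1)$. The upper bound in the LDP would therefore force
$$
y-L(1)\le C\bar\theta\,(y+2)^{1/q}\qquad\text{for all }y>0 .
$$
This is false, since $q\ge2$.

*Proof of (1).* Let $\theta_N$ be bounded. Apply Lemma 11 with $s=\pm ta'/b$, where $0<t\le1$. Since $vs^2=t^2\theta_Na'$, we get
$$
\mathbb P(|U_N|\ge y/2)\le C\exp\{-(ty/2-Ct^2)a'\}.
$$
Choose $t$ small and use (15), which does not require $\theta_N\to\infty$. This gives $\mathbb P(|Y_N|\ge y)\le e^{-ca'}$ for large $N$. The reverse estimate is (16). □

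### A.4. Proof of Theorem 2

Put $L_\theta(t)=\theta^{-1}L(\theta t)$ for $\theta>0$, and $L_0=0$. Then $L_\theta^*=\theta^{-1}L^*$ for $\theta>0$, while $L_0^*$ is zero at the origin and infinite elsewhere.

We prove that $(U_N,W_N)$ satisfies the LDP on $\mathbb R\times[0,\infty)$ with speed $a'$ and good rate function
$$
\mathcal J(y,z)=L_\theta^*(y)+\beta_*z^{1/q}.
$$
The theorem then follows from the contraction principle [6, Theorem 4.2.1], applied to $(y,z)\mapsto y+z$.

Apply Lemma 11 with $s=ta'/b=t\theta_Nb/v$. For all $t\in\mathbb R$ and $0<\beta<\beta_*$, it gives
$$
\frac1{a'}\log\mathbb E\big[\exp\{a'(tU_N+\beta W_N^{1/q})\}\big]\longrightarrow L_\theta(t).
$$
By Markov's inequality, the pair is exponentially tight. The same inequality, optimized over $t$ and $\beta$, gives
$$
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1{a'}\log\mathbb P\big(|U_N-y|<\varepsilon,\ |W_N-z|<\varepsilon\big)\le-\mathcal J(y,z). \tag{17}
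$$

It remains to prove the matching lower bound. Lemma 11 with $s=0$ shows that $\mathbb P(W_N=0)\to1$. By the same lemma and the Gärtner–Ellis theorem, the conditional law of $U_N$ given $W_N=0$ satisfies the LDP with speed $a'$ and rate function $L_\theta^*$. This settles the case $z=0$.

Let $z>0$. Since $\log b=o(\log N)$ and $\log(1/r)\sim m^{-1}\log N$, the two bounds in (3) yield
$$
\log\mathbb P(X>bz)=-(\beta_*z^{1/q}+o(1))\,a'.
$$
The exponent is strictly increasing in $z$. Hence the same asymptotics hold for $\log\mathbb P(bz<X\le b(z+\varepsilon/2))$.

Let $U_N'$ and $W_N'$ be the sums over the first $N-1$ observations. Consider the independent events
$$
\{bz<X^{(N)}\le b(z+\varepsilon/2)\}\qquad\text{and}\qquad\{|U_N'-y|<\varepsilon/2,\ W_N'=0\}.
$$
For large $N$ we have $bz>\sqrt b$ and $\mathbb E[X]/b<\varepsilon/2$. Together, the two events then imply $|U_N-y|<\varepsilon$ and $|W_N-z|<\varepsilon$. By Lemma 11, the lower bound for $z=0$ applies to the second event. Therefore, for every $\varepsilon>0$,
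$$
\liminf_{N\to\infty}\frac1{a'}\log\mathbb P\big(|U_N-y|<\varepsilon,\ |W_N-z|<\varepsilon\big)\ge-\mathcal J(y,z).
$$
With (17) and exponential tightness, this proves the LDP for the pair [6, Theorem 4.1.11 and Lemma 1.2.18]. □
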